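# The Worst Case Number of Active Sets in MCP Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In least squares with the minimax concave penalty (MCP), each of the $n$ variables is zero, biased or unbiased. Together with the signs, this gives $5^n$ possible active set patterns. We ask how many of them occur at local minimizers as the regularization parameter runs through $(0,\infty)$. When all variables carry the same penalty, the worst case is $3^n$ up to a polynomial factor. For every concavity parameter $\theta>1$ and every $n\ge3$, we construct a strongly convex instance with unit columns whose minimizer passes through at least $3^n/(60\sqrt n)$ patterns. Conversely, for any design matrix, the strict local minimizers have $O(3^n\sqrt n\log n)$ patterns in total, and all local minimizers have $O(3^nn^{3/2}\log n)$. The common penalty is essential: with suitable penalty weights, a strongly convex instance has at least $11^{\lfloor (n-1)/2\rfloor}$ patterns.

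## I. INTRODUCTION

This paper studies the family of problems

$$\min_{x\in\mathbb R^n}\ \varphi_\lambda(x):=\frac12\|Ax-b\|^2+\sum_{i=1}^n r_\lambda(x_i),\qquad \lambda>0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\theta>1$ are fixed, and $r_\lambda$ is the MCP of Zhang [12]:

$$r_\lambda(s)=\begin{cases}\lambda|s|-\dfrac{s^2}{2\theta},&|s|<\theta\lambda,\\[4pt] \dfrac{\theta\lambda^2}{2},&|s|\ge\theta\lambda .\end{cases}$$

The *state* of $x_i$ is $0$ if $x_i=0$. It is $\pm1$ (*biased*) if $0<\pm x_i<\theta\lambda$, and $\pm2$ (*unbiased*) if $\pm x_i\ge\theta\lambda$. The list of the $n$ states is the *pattern* of $x$.

Once the pattern is known, the stationarity equations are linear in $(x,\lambda)$. The number of patterns therefore measures how many linear pieces are needed to describe the minimizers of (1) for all $\lambda$.

### A. PREVIOUS WORKS

Problem (1) is commonly solved by continuation: $\lambda$ is decreased gradually, and each solution initializes the next problem. Examples are coordinate descent [2], the primal dual active set method [4], and the second order method of [1].

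Our question comes from [1]. That paper discusses the linear independence of the active columns and gives curvature conditions for local optimality. It also introduces an estimate that separates the zero, biased and unbiased variables near a nondegenerate stationary point. These results concern one value of $\lambda$ at a time. They leave open how often the identified sets must change during continuation.

Zhang [12] described the stationary points of (1) by $5^n$ parallelepipeds, one for each pattern, and his PLUS algorithm moves from one to the next. We know of no earlier general upper bound with a smaller base.

Exponentially long paths are classical in parametric linear programming [7]. Gärtner, Jaggi and Maria [3] constructed them for support vector machines. For the Lasso, whose variables have three states, Mairal and Yu [6] proved that the worst case is exactly $(3^n+1)/2$ segments. Thus every pattern not excluded by symmetry can occur. Li and Singer [5] showed that random perturbations of the design remove this behavior.

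The count of [6] carries over to MCP if the columns of $A$ may be very long, because the unbiased states can then be avoided (Remark 2). That argument does not apply to the usual setting of unit columns and a fixed $\theta$. It also gives no information on whether the two additional states raise the base above $3$.

### B. OUR WORK

Let $N(A,b)$ be the number of patterns that occur at a strict local minimizer of (1) for some $\lambda>0$. Let $N_{\rm all}(A,b)$ be the corresponding number for all local minimizers. We obtain the following results.

1. For every $A$ and $b$, without any convexity assumption,
$$N(A,b)\le 28\cdot3^n\sqrt n\,\log_2(4n),\qquad N_{\rm all}(A,b)\le 8\cdot3^nn^{3/2}\log_2(4n).$$
The proof merges the five states into three colors. The second order necessary condition then shows that each coloring is shared by few patterns.

2. For every $\theta>1$ and $n\ge3$, there is an instance with unit columns and $A^TA\succ I/\theta$ such that $N(A,b)\ge3^n/(60\sqrt n)$. The estimate of [1] takes at least this many values along the path. Hence exact continuation can require exponentially many active sets even under the curvature condition $\lambda_{\min}>1/\theta$ of [1, Theorem 2], and the base $3$ is optimal.

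3. If variable $i$ is penalized at level $\kappa_i\lambda$, then for $n\ge3$ suitable weights $\kappa_i>0$ give at least $11^{\lfloor(n-1)/2\rfloor}$ patterns, again with $A^TA\succ I/\theta$. Since $\sqrt{11}>3.31$, weighted MCP paths can be exponentially longer than every Lasso path.

Section II collects the properties of local minimizers that we need. Section III proves the upper bounds, Section IV constructs the examples, and Section V concludes.

## II. PROPERTIES OF LOCAL MINIMIZERS

Put $x=\theta\lambda y$, $t=1/\lambda$, $H=\theta A^TA$ and $c=A^Tb$. Up to a term independent of $y$, the function $\varphi_\lambda(x)/(\theta\lambda^2)$ equals

$$\psi_t(y)=\frac12y^THy-t\,c^Ty+\sum_i \tilde r(y_i), \tag{2}$$

where $\tilde r(s)=|s|-s^2/2$ for $|s|<1$ and $\tilde r(s)=1/2$ otherwise.

For a point $y$, let $T$ be its support and let $C=\{i:0<|y_i|<1\}$ be its biased set. Define $u\in\mathbb R^T$ by

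$$u_i=\operatorname{sgn}(y_i)-y_i\quad(i\in C),\qquad u_i=0\quad(i\in T\setminus C).$$

The necessary conditions below are standard. We include the proof because it also covers components with $|y_i|=1$.

**Lemma 1:** If $y$ is a local minimizer of $\psi_t$, then

$$H_{TT}y_T+u=t\,c_T,\qquad d^TH_{TT}d\ge\|d_C\|^2\quad\text{for all }d\in\mathbb R^T. \tag{3}$$

If $y$ is a strict local minimizer, the inequality is strict for $d\ne0$. In that case the columns of $A_T$ are linearly independent.

*Proof:* The function $\tilde r$ never exceeds $1/2$, which is its value on the unbiased components. Thus, for small $d$ supported on $T$,

$$0\le\psi_t(y+d)-\psi_t(y)\le(H_{TT}y_T+u-tc_T)^Td+\tfrac12\big(d^TH_{TT}d-\|d_C\|^2\big).$$

The linear term must vanish, and the quadratic term must be nonnegative. For a strict local minimizer, the quadratic term is positive when $d\neq0$. ∎

*Remark 1:* Linear independence is asserted for all local minimizers in [1, Theorem 1], but it can fail without strictness. For $A=(1\ \ 1)$ and $b=0$, the point $(2\theta\lambda,-2\theta\lambda)$ has zero residual and a locally constant penalty, so it is a local minimizer. Strictness plays the same role for the $\ell_0$ penalty [8].

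We next relate patterns to the estimate of [1]. With $g(x)=A^T(Ax-b)$, that estimate consists of

$$\mathcal S(x)=\{i:|x_i|>\theta\lambda\},\qquad \mathcal Z_1(x)=\{i\notin\mathcal S(x):|x_i-g_i(x)|\le\lambda\},$$

and the set $\mathcal Z_2(x)$ of the remaining indices.

Call a stationary point *regular* if $|g_i(x)|<\lambda$ whenever $x_i=0$, and $|x_i|\ne\theta\lambda$ for all $i$. A biased component of a stationary point satisfies

$$|x_i-g_i(x)|=\lambda+(1-1/\theta)|x_i|>\lambda .$$

Hence, near a regular stationary point, $\mathcal Z_1$, $\mathcal Z_2$ and $\mathcal S$ are exactly its zero, biased and unbiased sets.

## III. UPPER BOUND ON THE NUMBER OF ACTIVE SETS

Fix a support $T$ of size $k\ge1$. Until we sum over supports, all vectors and matrices are restricted to $T$. Choose $z$ with $Hz=c$, which is possible because the normal equations are solvable. The equation in (3) becomes

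$$H(y-tz)=-u. \tag{4}$$

Our first estimate limits the size of $tz$ on the biased set.

**Lemma 2:** Every local minimizer of $\psi_t$ with support $T$ satisfies $t^2\|z_C\|^2\le2k$.

*Proof:* Put $\xi=y-tz$. By (3) and (4),

$$\|\xi_C\|^2\le\xi^TH\xi=-\xi_C^Tu_C,$$

so $\|\xi_C\|\le\|u_C\|$. Since $|y_i|+|u_i|=1$ on $C$, we get

$$t^2\|z_C\|^2\le(\|y_C\|+\|u_C\|)^2\le2\sum_{i\in C}(y_i^2+u_i^2)\le2k.\qquad∎$$

We now give one *color* to the states $\{1,-2\}$ and another to the states $\{-1,2\}$. The state $0$ serves as a third color and is recorded by $T$.

The reason for this choice is the following. Two different states of one color are separated by a distance greater than $1$, and $y_i$ and $u_i$ move in the same direction between them. The next lemma turns this into a fixed cost for every change of pattern that preserves the colors.

**Lemma 3:** Let $y$ and $y'$ be local minimizers of $\psi_t$ and $\psi_{t'}$, both with support $T$. Suppose that their biased sets $C$ and $C'$ differ, and that $y_i$ and $y_i'$ have the same color for every $i\in C\cup C'$. Then

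$$\frac14\le-(t'-t)\,z^T(u'-u)+\frac32(t'-t)^2\big(\|z_C\|^2+\|z_{C'}\|^2\big). \tag{5}$$

*Proof:* Write $\Delta y=y'-y$, $\Delta u=u'-u$, $s=(t'-t)z$ and $d=\Delta y-s$. By (4), $Hd=-\Delta u$. Averaging the inequalities in (3) for the two minimizers gives

$$0=d^THd+d^T\Delta u\ge\sum_{i\in T}E_i,\qquad E_i:=\chi_id_i^2+d_i\Delta u_i, \tag{6}$$

where $\chi_i$ is $1$ on $C\cap C'$, $1/2$ on the symmetric difference $C\triangle C'$, and $0$ elsewhere. We bound $E_i$ in three cases.

Case (1): $i\notin C\cup C'$. Then $\Delta u_i=0$ and $E_i=0=s_i\Delta u_i$.

Case (2): $i\in C\cap C'$. The signs of $y_i$ and $y_i'$ agree, so $\Delta u_i=-\Delta y_i$. Therefore

$$E_i=(\Delta y_i-s_i)(-s_i)=s_i^2+s_i\Delta u_i\ge s_i\Delta u_i .$$

Case (3): $i\in C\triangle C'$. Now $y_i$ and $y_i'$ have opposite signs, and one of them has modulus at least $1$. Thus $|\Delta y_i|>1>|\Delta u_i|$, and $\Delta y_i$ and $\Delta u_i$ have the same sign. It follows that

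$$\begin{aligned}E_i-s_i\Delta u_i&=\tfrac12(\Delta y_i-s_i)^2+(\Delta y_i-2s_i)\Delta u_i\\&\ge\big(\tfrac14(\Delta y_i)^2-\tfrac12s_i^2\big)+\big((\Delta u_i)^2-2s_i\Delta u_i\big)\\&\ge\tfrac14-\tfrac32s_i^2 .\end{aligned}$$

Case (3) occurs at least once. Substituting the three bounds into (6) gives (5). ∎

The first term on the right of (5) involves differences of the single quantity $z^Tu$. This allows us to add the costs along a sequence of minimizers, even if they lie on different branches.

**Theorem 1:** For every $A$, $b$ and $\theta>1$,

$$N(A,b)\le28\cdot3^n\sqrt n\log_2(4n),\qquad N_{\rm all}(A,b)\le8\cdot3^nn^{3/2}\log_2(4n).$$

If $\nu=\operatorname{rank}(A)\ge1$, then moreover

$$N(A,b)\le28\sqrt\nu\,\log_2(4\nu)\sum_{k=0}^{\nu}\binom nk2^k .$$

*Proof:* Fix $T$ and $z$ as above, and number $T$ so that $|z_1|\ge\dots\ge|z_k|$.

For a pattern with $C\ne\emptyset$, let $j=\min C$. Its *tail* is the list of states at the indices $j,\dots,k$. Its *class* consists of $j$ and the colors at these indices. For each $j$ there are at most $2^{k-j+1}$ classes. We first show that each class contains at most

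$$B_k:=7\sqrt k\,\log_2(4k)$$

tails of local minimizers.

Choose one pair $(t,y)$ to represent each tail in the class. Within a class, the biased set determines the tail. Hence Lemma 3 applies to any two representatives. In particular, their values of $t$ differ.

Let $a=|z_j|$. If $a=0$, the right side of (5) vanishes, so there is at most one representative. If $a>0$, Lemma 2 gives $t\le\sqrt{2k}/a$. Cover this range by the intervals

$$(0,1/a]\quad\text{and}\quad(2^{l-1}/a,\,2^l/a],\qquad1\le l\le\lceil\tfrac12\log_2(2k)\rceil .$$

There are at most $\log_2(4k)$ of them. In an interval of length $D$, every representative satisfies

$$\|z_C\|^2\le\frac{2k}{D^2},\qquad|z^Tu|\le\sqrt k\,\|z_C\|\le\frac{\sqrt2\,k}{D}. \tag{7}$$

For the first interval, this follows from $|z_i|\le a$ on $C$. For the others, it follows from Lemma 2 and $t>D$.

Let $t_0<\dots<t_M$ be the parameters of the representatives in one interval. Let $\Phi_0,\dots,\Phi_M$ be the corresponding values of

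$$\Phi=-z^Tu+\frac{6kt}{D^2}.$$

By (5) and (7), $(t_l-t_{l-1})(\Phi_l-\Phi_{l-1})\ge1/4$. By (7), $\Phi_M-\Phi_0\le(2\sqrt2+6)k/D\le9k/D$. The Cauchy–Schwarz inequality gives

$$\frac M2\le\sum_{l=1}^M\sqrt{(t_l-t_{l-1})(\Phi_l-\Phi_{l-1})}\le\sqrt{D\cdot\frac{9k}{D}}=3\sqrt k .$$

Thus each interval contains at most $6\sqrt k+1\le7\sqrt k$ representatives, which proves the bound $B_k$.

It remains to count the signs of the unbiased components $1,\dots,j-1$.

For strict local minimizers, the tail determines $C$ and the signs on $C$. By Lemma 1, the equation in (3) is then a nonsingular linear system, so $y$ is a fixed affine function of $t$. Each of its first $j-1$ components changes sign at most once. Hence a tail has at most $j$ completions. If $C=\emptyset$, then $y=tz$, which gives at most one further pattern. The support $T$ therefore carries at most

$$1+B_k\sum_{j=1}^kj\,2^{k-j+1}=1+B_k(2^{k+2}-2k-4)\le4B_k2^k$$

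patterns of strict local minimizers. By Lemma 1, only supports with $k\le\nu$ contribute.

For arbitrary local minimizers, a tail has at most $2^{j-1}$ completions, and at most $2^k$ patterns have $C=\emptyset$. The count for $T$ is then at most

$$(1+kB_k)2^k\le8k^{3/2}\log_2(4k)\,2^k .$$

The empty support contributes at most one pattern. Summing over supports and using $\sum_k\binom nk2^k=3^n$ gives all three bounds. ∎

## IV. WORST CASE EXAMPLES

### A. A COMPOSITION LEMMA

Let $\rho(s)=\tilde r(s)+s^2/2$. This is the convex reverse Huber function [9], equal to $|s|$ on $[-1,1]$ and to $(s^2+1)/2$ elsewhere.

Let $\omega$ be either $\rho$ or the indicator function of $[-1,1]$. An *$\omega$-system* of size $k$ is a parametric problem

$$\min_{y\in\mathbb R^k}\ F(\tau,y):=\frac12y^TPy-(\tau d+e)^Ty+\sum_iw_i\,\omega(y_i),\qquad\tau\in\mathbb R, \tag{8}$$

with $P\succ0$ and $w_i>0$. When $\omega$ is the indicator function, we call it a *box system*.

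The solution $y(\tau)$ is unique, and it is Lipschitz continuous in the linear term. Put $v_i=(\tau d+e-Py)_i/w_i$. Optimality means that every $(y_i,v_i)$ lies on the graph $\Gamma$ of $\partial\omega$. This graph is a polygonal curve with three edges for a box system. For $\omega=\rho$ it has five edges, one for each state. Solution paths of this kind are piecewise linear; see [10].

Call $\tau$ *regular* if no $(y_i,v_i)$ is a vertex of $\Gamma$. The edges containing these points then form a *regular pattern*. Each edge has an equation $y_i=\text{const}$, $v_i=\text{const}$ or $v_i=y_i$. Since $P\succ0$, a fixed pattern gives a nonsingular linear system. Hence, near a regular value, the pattern is constant and $y(\tau)$ is affine.

A $\rho$-system with $e=0$ is a rescaled MCP problem. To see this, put $\kappa_i=\sqrt{w_i}$ and $K=\operatorname{diag}(\kappa_i)$, and choose a square matrix $A$ and a vector $b$ with

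$$A^TA=\frac1\theta\big(I+K^{-1}PK^{-1}\big),\qquad A^Tb=K^{-1}d. \tag{9}$$

For $\tau>0$, the substitution $\lambda=1/\tau$, $x=\theta\lambda Ky$ makes (8) equivalent to

$$\min_x\ \frac12\|Ax-b\|^2+\sum_ir_{\kappa_i\lambda}(x_i). \tag{10}$$

In (10), the state of $x_i$ is defined with the threshold $\theta\kappa_i\lambda$. We have $A^TA\succ I/\theta$, so (10) is strongly convex. When $K=I$, it is problem (1), and the two notions of regularity agree.

The next lemma lets one system sweep a second system through its path several times. The idea of repeating a path at a smaller scale comes from [3], [6], [7]. Related compositions of sawtooth functions appear in [11].

**Lemma 4:** Let $F$ be an $\omega$-system and let $\ell(\tau,y)$ be affine. Suppose that $\ell(\tau,y(\tau))$ has simple zeros at $Z$ regular values with distinct patterns. Let $\hat F$ be an $\omega$-system with at least $L$ regular patterns. Then, for small $\varepsilon>0$,

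$$F(\tau,y)+\varepsilon^3\hat F\big(\ell(\tau,y)/\varepsilon,\ \hat y\big) \tag{11}$$

is an $\omega$-system with at least $ZL$ regular patterns. If both systems have $e=0$ and $\ell$ is linear, then (11) also has $e=0$.

*Proof:* The matrix of (11) has diagonal blocks $P$ and $\varepsilon^3\hat P$, and off-diagonal blocks of order $\varepsilon^2$. Its Schur complement is $\varepsilon^3\hat P-O(\varepsilon^4)\succ0$. So (11) is an $\omega$-system, and the last assertion follows by inspection.

Fix one of the zeros $\tau_0$, and let $\gamma\neq0$ be the slope of $\ell(\tau,y(\tau))$ there. Fix a regular value $\sigma_0$ of $\hat F$. Let $(y,\hat y)$ solve (11) at $\tau=\tau_0+\varepsilon\sigma_0/\gamma$, and put $\sigma=\ell(\tau,y)/\varepsilon$.

The block $\hat y$ minimizes $\hat F(\sigma,\cdot)$, so $\|\hat y\|=O(1+|\sigma|)$. The block $y$ minimizes $F(\tau,\cdot)$ with its linear term perturbed by $O(\varepsilon^2\|\hat y\|)$. Since $\ell(\tau,y(\tau))=\varepsilon\sigma_0$ for small $\varepsilon$, Lipschitz continuity gives

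$$\sigma=\sigma_0+O\big(\varepsilon(1+|\sigma|)\big).$$

Thus $\sigma\to\sigma_0$ as $\varepsilon\to0$. The points on $\Gamma$ for the two blocks converge to those of $F$ at $\tau_0$ and of $\hat F$ at $\sigma_0$. None of the limits is a vertex, so the concatenated pattern is regular for small $\varepsilon$. There are finitely many pairs $(\tau_0,\sigma_0)$ to consider, and one $\varepsilon$ serves for all of them. ∎

A first application recovers the result of Mairal and Yu [6] in dual form.

**Lemma 5:** For every $k\ge1$, there is a box system of size $k$ with $e=0$ and $3^k$ regular patterns.

*Proof:* For $k=1$, take $P=d=1$. Then $y(\tau)$ is the projection of $\tau$ onto $[-1,1]$. The function $\tau-2y(\tau)$ has simple zeros at the regular values $-2,0,2$, one on each edge. Apply Lemma 4 repeatedly. ∎

*Remark 2:* In this box system, take $w_i=1$. Then $y\in\partial\|\cdot\|_1(v)$ and $P^{-1}v+y=\tau P^{-1}d$. Whenever $\varepsilon\|v\|_\infty<1$, the vector $\varepsilon v$ therefore solves the $\rho$-system with unit weights, matrix $P^{-1}/\varepsilon$ and linear term $\tau P^{-1}d$. The solution is odd in $\tau$, so small $\varepsilon$ gives $N(A,b)\ge(3^n+1)/2$. This is the Lasso count of [6], obtained with very long columns. Without normalization, the bound on $N$ in Theorem 1 is thus sharp within a factor $O(\sqrt n\log n)$.

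### B. UNIT COLUMNS AND A FIXED CONCAVITY PARAMETER

With unit columns we use the states $0,1,2$ in place of $-1,0,1$. The function $\rho$ is linear on $[0,1]$, so this interval acts as a box for a sufficiently small quadratic term. Two additional biased variables supply the required column norms.

**Theorem 2:** Let $\theta>1$ and $n\ge3$. There are $A\in\mathbb R^{n\times n}$ with unit columns and $A^TA\succ I/\theta$, and $b\in\mathbb R^n$, such that the unique minimizer of (1) has at least

$$\frac{3^n}{60\sqrt n}$$

regular patterns in $\{0,1,2\}^n$. Each holds on an open interval of $\lambda$, and they give distinct values of the estimate $(\mathcal Z_1,\mathcal Z_2,\mathcal S)$.

*Proof:* Put $k=n-2$ and $\mu=\theta-1$.

*Step 1: selecting solutions with nearly equal sums.* Take $3^k$ regular solutions with distinct patterns from Lemma 5. For independent uniform signs $\epsilon_i$, each solution satisfies $\mathbb E(\sum_i\epsilon_iy_i)^2\le k$. After reflecting suitable coordinates, the average of $(\sum_iy_i)^2$ over these solutions is therefore at most $k$. By Markov's inequality, at least three quarters of them satisfy $|\sum_iy_i|\le2\sqrt k$.

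Map $[-1,1]^k$ to $[0,1]^k$ by $y_i\mapsto(y_i+1)/2$. The sums of those solutions now lie in an interval of length $2\sqrt k$. It is covered by at most $5\sqrt k$ intervals of length $1/2$. Hence, for some $s_*$, at least

$$\frac34\cdot\frac{3^k}{5\sqrt k}\ge\frac{3^n}{60\sqrt n}$$

solutions satisfy $|\sum_iy_i-s_*|\le1/4$. We call them the selected solutions.

Set $c_1=1+\mu(s_*+\frac12)$ and $c_2=1+\frac\mu2$. An affine change of parameter moves all selected parameters as close to $1$ as we wish. After renaming the data, the selected solutions therefore solve

$$\min_{y\in[0,1]^k}\ \tfrac12y^TPy-(td+e)^Ty$$

at values $t>0$ satisfying

$$\Big|\frac{tc_1-1}{\mu}-s_*-\frac12\Big|\le\frac18,\qquad\Big|\frac{tc_2-1}{\mu}-\frac12\Big|\le\frac18. \tag{12}$$

Write $h=td+e-Py$. By regularity, each component of a selected solution satisfies exactly one of

$$y_i=0,\ h_i<0;\qquad0<y_i<1,\ h_i=0;\qquad y_i=1,\ h_i>0. \tag{13}$$

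*Step 2: defining the instance.* For small $\varepsilon>0$, define $p,q\in\mathbb R^k$ by

$$p_i+q_i=1+\varepsilon e_i,\qquad p_i-q_i=\sqrt{2(1-\varepsilon P_{ii}/\mu)-(1+\varepsilon e_i)^2}.$$

Then $\mu(p_i^2+q_i^2)+\varepsilon P_{ii}=\mu$, and $(p_i,q_i)\to(1,0)$ as $\varepsilon\to0$.

Introduce two variables $\eta_1,\eta_2$, and write $s_1=\eta_1+p^Ty$ and $s_2=\eta_2+q^Ty$. Consider

$$\sum_{l=1}^2\Big(\frac\mu2s_l^2-tc_ls_l+\rho(\eta_l)\Big)+\varepsilon\Big(\frac12y^TPy-t\,d^Ty\Big)+\sum_{i=1}^k\rho(y_i). \tag{14}$$

This is a $\rho$-system in $(y,\eta_1,\eta_2)$ with unit weights, and its linear term is proportional to $t$. Its matrix is positive definite, and every diagonal entry equals $\mu$. By (9), it represents (1) with $A^TA\succ I/\theta$ and $(A^TA)_{ii}=(1+\mu)/\theta=1$.

*Step 3: checking the patterns.* If $\eta_1,\eta_2\in(0,1)$, the optimality conditions of (14) are

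$$s_l=\frac{tc_l-1}{\mu}\quad(l=1,2),\qquad1+\varepsilon h_i\in\partial\rho(y_i)\quad(i\le k). \tag{15}$$

Fix a selected solution and its parameter $t$. In the three cases of (13), impose respectively

$$y_i=0,\qquad h_i=0,\qquad y_i=1+\varepsilon h_i .$$

At $\varepsilon=0$, this linear system is nonsingular and returns the selected solution. For small $\varepsilon>0$, its solution keeps the strict inequalities in (13). It then satisfies the inclusions in (15), with regular states $0$, $1$ and $2$ respectively.

Define $\eta_1,\eta_2$ by the equations in (15). By (12), their limits as $\varepsilon\to0$ lie in $[1/8,7/8]$. So both belong to $(0,1)$ for small $\varepsilon$, and we have found the minimizer of (14).

One $\varepsilon$ serves for all selected solutions. The patterns contain no negative states, so they give distinct estimates by Section II. ∎

The design in Theorem 2 is not badly conditioned. Since $A^TA$ has trace $n$ and $A^TA\succ I/\theta$, its condition number is below $\theta n$.

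### C. UNEQUAL PENALTY WEIGHTS

The cost $1/4$ in Lemma 3 is the same for every variable. With weights, the costs can have very different scales. The last theorem shows that this changes the exponential rate.

**Theorem 3:** Let $\theta>1$ and $n\ge3$. There are $A\in\mathbb R^{n\times n}$ with $A^TA\succ I/\theta$, $b\in\mathbb R^n$ and weights $\kappa_i>0$ such that the unique minimizer of (10) has at least $11^{\lfloor(n-1)/2\rfloor}$ regular patterns. For any data and positive weights, the strict local minimizers of (10) have at most $(1+n/4)4^n$ patterns over all $\lambda>0$.

*Proof:* We first find an affine image of the graph $\Gamma$ of $\partial\rho$ that crosses $\Gamma$ eleven times. In the $(y,v)$ plane, use the coordinates $(v,\zeta)$ with $\zeta=8v-\frac{31}4y$. The open edges of $\Gamma$ become:

- state $0$: $\zeta=8v$ and $|v|<1$;
- states $\pm1$: $v=\pm1$ and $\frac14<\pm\zeta<8$;
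- states $\pm2$: $\zeta=v/4$ and $\pm v>1$.

Let $R$ be the affine involution $(v,\zeta)\mapsto(\frac12-\zeta,\frac12-v)$. The following points and their images all lie on open edges.

| Point $(v,\zeta)$ | Image under $R$ | States |
|---|---|---|
| $(1/18,\ 4/9)$ | $(1/18,\ 4/9)$ | $(0,0)$ |
| $(-1/16,\ -1/2)$ | $(1,\ 9/16)$ | $(0,1)$ |
| $(-3/8,\ -3)$ | $(7/2,\ 7/8)$ | $(0,2)$ |
| $(1,\ 3/2)$ | $(-1,\ -1/2)$ | $(1,-1)$ |
| $(1,\ 5/2)$ | $(-2,\ -1/2)$ | $(1,-2)$ |
| $(-1,\ -11/2)$ | $(6,\ 3/2)$ | $(-1,2)$ |

Reversing the last five rows gives eleven crossings in all, with distinct pairs of states. The edges of $\Gamma$ have slopes $8,\infty,\frac14$, and those of $R\Gamma$ have slopes $\frac18,0,4$. So every crossing is transversal.

Return to the coordinates $(y,v)$ and write $(Y,V)=R(y_1,\tau-y_1)$. Both $Y$ and $V$ are affine in $(\tau,y_1)$. For small $\delta>0$,

$$\tfrac12y_1^2-\tau y_1+\rho(y_1)+\delta\Big(\tfrac12y_2^2-(Y+V)y_2+\rho(y_2)\Big) \tag{16}$$

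is a $\rho$-system. Its optimality conditions are $(y_i,v_i)\in\Gamma$ and

$$y_1+v_1=\tau+\delta\beta y_2,\qquad y_2+v_2=Y+V, \tag{17}$$

where $\beta$ is the coefficient of $y_1$ in $Y+V$.

Consider (17) at $\delta=0$. The sum $y+v$ parametrizes $\Gamma$ bijectively. Hence $(y_1,v_1)$ traverses $\Gamma$ as $\tau$ varies, and $\ell=y_2-Y$ vanishes exactly when $(Y,V)\in\Gamma$. The eleven transversal crossings thus give simple zeros of $\ell$, with distinct patterns and away from the vertices.

For each of these patterns, (17) and the edge equations form a linear system that is block triangular and nonsingular at $\delta=0$. The simple zeros therefore persist for small $\delta>0$. So (16) satisfies the hypothesis of Lemma 4 with $Z=11$.

Let $j=\lfloor(n-1)/2\rfloor$. Repeated use of Lemma 4 gives a $\rho$-system (8) of size $2j$ with at least $11^j$ regular patterns. After an affine change of parameter, they occur at values $t\in(5/4,7/4)$.

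To remove the offset $e$, add a variable $y_0$ with a large weight $w_0$. Put $s=y_0+e^Ty/w_0$ and consider

$$w_0\Big(\tfrac12s^2-ts+\rho(y_0)\Big)+\tfrac12y^TPy-t\,d^Ty+\sum_{i=1}^{2j}w_i\rho(y_i).$$

This is a $\rho$-system whose linear term is proportional to $t$. When $0<y_0<1$, its optimality conditions reduce to $s=t-1$ and those of (8). For large $w_0$, the value $y_0=t-1-e^Ty(t)/w_0$ lies in $(0,1)$ at all $11^j$ chosen parameters. If $n$ is even, append one uncoupled variable with zero linear term. Formula (9) now gives the required instance.

For the upper bound, merge the states $2$ and $-2$, which leaves $4^n$ reduced patterns. The proof of Lemma 1 applies with weights. Hence the strict local minimizers with a given reduced pattern are values of one affine function of $\lambda$. If $f$ components are unbiased, they take at most $f+1$ sign vectors. The mean of $f$ over all reduced patterns is $n/4$, which gives the bound. ∎

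## V. CONCLUSION

With a common penalty, the local minimizers of MCP regularized least squares have $3^{n+O(\log n)}$ patterns in the worst case. The upper bound holds for every design and covers all branches of local minimizers. The base is attained with unit columns, a strongly convex objective and any fixed $\theta>1$, including the value $2.7$ used in [1].

The lower bounds concern methods that visit every piece of the path. They do not bound the running time of a method that uses a fixed grid of parameters and skips pieces.

Three questions remain open:

1. The exact polynomial factor in Theorem 1.
2. The base for strict local minimizers of the weighted problem, which lies between $\sqrt{11}$ and $4$.
3. The corresponding count for stationary points that are not local minimizers, which the PLUS path may visit when (1) is nonconvex.
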